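# A Comparison Principle for Kullback–Leibler Approximation by Gaussians, and the Cost of Finding the Best One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the best Gaussian approximation, in Kullback–Leibler divergence, to a conditioned diffusion or an attractive lattice field responds monotonically to boundary values and forcing, as the field itself does. The answer is decided by the fourth derivative of the potential $V$. If $V''''\ge0$, as for the double well, then both edges of the band "mean $\pm$ one standard deviation" are monotone, at every temperature, on every graph and on path space. The reason is an order on Cholesky factors given by a product of Lorentz cones. On graphs, this order also allows the globally best full-covariance Gaussian to be approximated in polynomial time, although the target may be multimodal. The condition is sharp. Once any polynomial potential with $V''''<0$ somewhere is admitted, even the mean can move against the forcing, and finding the best Gaussian becomes NP-hard.

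## 1. Introduction

Conditioned diffusions and Bayesian posteriors are expensive to sample, and are often replaced by Gaussians. Pinski, Simpson, Stuart and Weber [18] compute such Gaussians by stochastic descent on the Kullback–Leibler (KL) divergence, and display them as bands of one standard deviation about the mean. One of their targets is a Brownian bridge in a double well potential. This measure is attractive: if an endpoint is raised, the whole law moves up in the stochastic order. Does its best Gaussian approximation move up too?

It cannot generally do so in the stochastic order, since Gaussians with different variances are never stochastically comparable. Even for the mean the answer is unclear. Forcing one site changes the variances nearby, and a change of variance can push a mean in either direction. We identify the order that survives the approximation and the exact condition under which it survives. The same condition decides whether the best Gaussian can be computed efficiently.

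### 1.1. Abstract Framework

Consider the measures on $\mathbb R^n$ given by
$$
\mu^h(du)\propto e^{-H(u)+h\cdot u}\,du,\qquad H(u)=\sum_xV_x(u_x)-\sum_{x<y}J_{xy}u_xu_y, \tag{1.1}
$$
where $J_{xy}=J_{yx}\ge0$ and $J_{xx}=0$. The field $h$ may have entries of either sign. Each $V_x$ is *confining*, meaning a polynomial of even degree at least four with positive leading coefficient. A confining $V$ is *admissible* if $V''''\ge0$ on $\mathbb R$.

Every confining quartic is admissible, however deep its wells. Thus (1.1) with admissible potentials includes the discretized conditioned diffusion of [18], its Allen–Cahn analogues in every space dimension, and their posteriors under pointwise observations with Gaussian noise.

A *best Gaussian* is a global minimizer of $D_{\rm KL}(\nu\|\mu^h)$ over all $\nu=N(m,C)$. Put $\sigma_x=\sqrt{C_{xx}}$ and write
$$
\nu\sqsubseteq\nu'\quad\text{if}\quad m_x-\sigma_x\le m'_x-\sigma'_x\ \text{ and }\ m_x+\sigma_x\le m'_x+\sigma'_x\ \text{ for all }x .
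$$

**Theorem 1.1.** *Let every $V_x$ be admissible and let the graph $\{J_{xy}>0\}$ be connected.*

*(i) Let $h\le h'$ with $h\ne h'$, and let $\nu,\nu'$ be any best Gaussians for $\mu^h,\mu^{h'}$. Then $\nu\sqsubseteq\nu'$, and their quadratic Wasserstein distance is at most $\sqrt2\,|m'-m|$.*

*(ii) Two distinct best Gaussians for the same target can be labelled so that $m'_x-m_x>|\sigma'_x-\sigma_x|$ for all $x$. Every best Gaussian is invariant under all permutations of the sites that preserve the target. If one entry of $h$ is varied, the best Gaussian is unique except at countably many values.*

*(iii) Where the best Gaussian is unique and the Hessian of the divergence is nondegenerate,*
$$
\frac{\partial m_x}{\partial h_y}\ \ge\ \Big(C_{xy}^2+\Big(\frac{\partial\sigma_x}{\partial h_y}\Big)^2\Big)^{1/2}\qquad\text{for all }x,y .
$$

Under the target itself, the response of the mean equals the covariance. Part (iii) says that the covariance of the best Gaussian is at most its response in every entry.

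The comparison persists in infinite dimensions. Let $\mu_0$ be the law on $C[0,1]$ of a Brownian bridge from $a_0$ to $a_1$ with fixed diffusivity, and let
$$
\frac{d\mu}{d\mu_0}\propto e^{-\Phi},\qquad\Phi(u)=\int_0^1\big(V(u(t))-h(t)u(t)\big)\,dt ,
$$
with $h$ continuous. Best Gaussians exist [19]. We define $\sqsubseteq$ pointwise in $t$.

**Theorem 1.2.** *Let $V$ be admissible. Let $\mu,\mu'$ have data $(a_0,a_1,h)\le(a_0',a_1',h')$ and best Gaussians $\nu,\nu'$. Then there are best Gaussians $\nu^\wedge$ for $\mu$ and $\nu^\vee$ for $\mu'$ with $\nu^\wedge\sqsubseteq\nu\sqsubseteq\nu^\vee$ and $\nu^\wedge\sqsubseteq\nu'\sqsubseteq\nu^\vee$. In particular, $\nu\sqsubseteq\nu'$ if either is unique.*

For computation, absorb $h$ into the potentials, take all data rational, and fix a bound on the degrees. An instance has *size* $A\ge2$ if $n$, the couplings and the absolute values of all coefficients are at most $A$, and all leading coefficients are at least $1/A$.

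**Theorem 1.3.** *For admissible potentials, a Gaussian whose divergence is within $\delta$ of the global minimum can be found deterministically in time polynomial in $A$, $1/\delta$ and the input length.*

For the conditioned diffusion of [18], this cost is polynomial in the number of grid points and in the inverse temperature.

Finally, given a rational polynomial $U$, let $\mathcal C_U$ be the set of confining polynomials $\gamma U+V$ with $\gamma\ge0$ and $V$ admissible.

**Theorem 1.4.** *Suppose that $U''''$ is negative somewhere.*

*(i) There is a two-site target (1.1), with potentials in $\mathcal C_U$, for which an increase in $h_1$ strictly decreases the mean $m_2$ of the best Gaussian.*

*(ii) There are $c>0$ and a finite list of potentials in $\mathcal C_U$ and nonnegative couplings with the following property. For targets (1.1) built from this list, it is NP-hard to find a Gaussian whose divergence is within $cn$ of the minimum.*

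### 1.2. Relation to Previous Work

Existence of best Gaussians is studied in [19], and their small noise limits in [14]. For log-concave targets the divergence is convex in the mean and Cholesky factor [5], and efficient algorithms are known; see [6, 12] and, recently, [17]. There are also guarantees for asymptotically normal posteriors [22]. These results do not cover a double well field. We know of no earlier comparison principle, or polynomial-time global guarantee, for its full-covariance approximation.

Monotonicity of $\mu^h$ is classical [9]. Since $H$ is submodular, its minimizers are monotone too [21], and can be approximated in polynomial time [2]. These facts need no condition on $V''''$, so the failures in Theorem 1.4 are created by the Gaussian approximation. Koehler [10] uses monotonicity to optimize the mean-field and Bethe approximations of Ising ferromagnets in nonnegative fields. Léger and Sylvestre [13] derive comparison principles from submodularity on Banach lattices. The order needed here is not a lattice order. The response in Theorem 1.1(iii) is the linear response covariance of [7].

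We borrow several tools. The sign condition in Lemma 3.1 is cross-positivity [20], and Proposition 3.2 uses Moreau's decomposition [15]. The algorithm adapts spatial coupling, which is known to remove metastable states from monotone systems [8, 11, 23], and is analysed by the sliding method [3]. We do not claim that mechanism as new. Our contribution is the order that makes it applicable, and the proof that admissibility is the exact condition.

### 1.3. Outline

Section 2 treats one site. Section 3 introduces the order and proves Theorems 1.1 and 1.2. Section 4 proves Theorem 1.3, and Section 5 proves Theorem 1.4. Section 6 lists open problems, and Appendix A bounds the cost of local descent.

## 2. Scalar Example

For $n=1$ the divergence is, up to a constant,
$$
F(m,\sigma)=\mathbb EV(m+\sigma Z)-hm-\log\sigma,\qquad Z\sim N(0,1).
$$
In terms of the band edges $p=m+\sigma$ and $q=m-\sigma$, Gaussian integration by parts gives
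$$
4\,\partial_p\partial_qF=\partial_m^2F-\partial_\sigma^2F=-\sigma^2\,\mathbb EV''''(m+\sigma Z)-\sigma^{-2}.
$$
So $F$ is submodular in $(p,q)$ when $V''''\ge0$. This is the origin of our hypothesis.

Take $V(u)=u^4/24-au^2/2$ and put $v=\sigma^2$. The Euler–Lagrange equations are
$$
\frac1v=\frac{m^2+v}2-a,\qquad h=\frac mv-\frac{m^3}3 .
$$
The first determines $v$ as a function of $m$, and along this curve
$$
\frac{dv}{dm}=-\frac{2mv^2}{2+v^2},\qquad\frac{dh}{dm}=\frac1v-\frac{m^2v^2}{2+v^2}. \tag{2.1}
$$

The band cannot be widened to two standard deviations. Indeed, $dh/dm>0$ exactly when $a<v^{-3}-\frac1{2v}+\frac v2$, and the right side has minimum $1/\sqrt2$. Hence for $a<1/\sqrt2$ there is one critical point for each $h$. With $a=2/3$, $v=1$ and $m=\sqrt{7/3}$, we find $d\sigma/dm=-\sqrt{7/27}<-\frac12$. There $m+2\sigma$ decreases as $h$ increases.

Local descent can also fail. At $h=0$ the critical point with $m=0$ has a positive diagonal Hessian for every $a$. This strict local minimizer is centred on the barrier, and its value exceeds the global minimum by $(1+o(1))a^2$ as $a\to\infty$.

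## 3. An Order on Gaussian Approximations

We define the order in subsection 3.1 and prove the basic inequality in subsection 3.2. Subsections 3.3 and 3.4 apply it on graphs and on path space. All potentials in Sections 3 and 4 are admissible.

### 3.1. Cholesky Parameterization

Write a Gaussian vector as $u=m+SZ$, where $Z\sim N(0,I_n)$ and $S$ is lower triangular with positive diagonal. Row $x$ of $S$ is a vector $s_x\in\mathbb R^x\subset\mathbb R^n$, and $|s_x|=\sigma_x$. Put $w_x=(m_x,s_x)$ and $w=(w_x)_x$, and let $\Omega$ be the open convex set where all $S_{xx}>0$.

Since $\mathbb Eu_xu_y=\langle w_x,w_y\rangle$, the divergence from $\mu^h$ is a constant plus $F^h(w)=F(w)-h\cdot m$, where
$$
F(w)=\sum_xf_x(w_x)-\sum_{x<y}J_{xy}\langle w_x,w_y\rangle,\qquad f_x(w_x)=\mathbb EV_x(u_x)-\log S_{xx}.
$$
The sublevel sets of $F^h$ are compact in $\Omega$. Differentiation in $C=SS^T$ shows that every critical point satisfies
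$$
C^{-1}=\operatorname{diag}(b)-J,\qquad b_x=\mathbb EV_x''(u_x). \tag{3.1}
$$
This known identity [16] says that the optimum has the Schrödinger form used in [18].

Define the Lorentz cones and their product by
$$
K_x=\{(\alpha,\xi)\in\mathbb R\times\mathbb R^x:\ \alpha\ge|\xi|\},\qquad K=\prod_xK_x,
$$
and write $w\preceq w'$ if $w'-w\in K$. By the triangle inequality, $w\preceq w'$ implies $\nu\sqsubseteq\nu'$.

Elements of $K_x$ and $K_y$ have nonnegative inner product. If they are nonzero and orthogonal, they are positive multiples of $(1,e)$ and $(1,-e)$ for a unit vector $e$. A point of $K_x$ lies on its boundary exactly when it is orthogonal to some nonzero element of $K_x$.

**Lemma 3.1.** *If $p,q\in K_x$ are orthogonal, then $D^2f_x[p,q]\le0$ everywhere. The inequality is strict if $x=1$ and $p,q\ne0$.*

*Proof.* Two Gaussian integrations by parts give
$$
\mathbb E\big[V_x''(u_x)(\xi\cdot Z)^2\big]=|\xi|^2\,\mathbb EV_x''(u_x)+(\xi\cdot s_x)^2\,\mathbb EV_x''''(u_x).
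$$
Therefore, with $\xi^{(x)}$ denoting the last coordinate of $\xi\in\mathbb R^x$,
$$
D^2f_x[(\alpha,\xi),(\alpha,-\xi)]=(\alpha^2-|\xi|^2)\,\mathbb EV_x''-(\xi\cdot s_x)^2\,\mathbb EV_x''''-\big(\xi^{(x)}/S_{xx}\big)^2 . \tag{3.2}
$$
Take $\alpha=|\xi|=1$. The first term vanishes and the other two are nonpositive. If $x=1$, the last is negative. ∎

Suppose that $w\preceq w'$ in $\Omega$, that $d=w'-w$, and that $q\in K_x$ is orthogonal to $d_x$. Integrating the lemma along the segment from $w$ to $w'$ gives
$$
\langle q,\nabla_xF(w')-\nabla_xF(w)\rangle\le-\sum_yJ_{xy}\langle q,d_y\rangle\le0 . \tag{3.3}
$$
The first inequality is strict if $x=1$ and $q,d_1\ne0$.

### 3.2. The Exchange Inequality

Every $d_x=(\alpha,\xi)$ is a difference $d_x^+-d_x^-$ of orthogonal elements of $K_x$. If $|\alpha|\ge|\xi|$, take one of them to be zero. Otherwise take
$$
d_x^\pm=\tfrac12(|\xi|\pm\alpha)\,\big(1,\pm\xi/|\xi|\big).
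$$
Given $w,w'\in\Omega$, decompose $w-w'=d^+-d^-$ at each site, and set
$$
w^\wedge=w-d^+=w'-d^-,\qquad w^\vee=w+d^-=w'+d^+ .
$$
Both $w$ and $w'$ lie between $w^\wedge$ and $w^\vee$ in the order. Let $\alpha^+_x$ be the first coordinate of $d_x^+$.

**Proposition 3.2.** *The points $w^\wedge,w^\vee$ lie in $\Omega$, and for all $h,h'$,*
$$
F^h(w^\wedge)+F^{h'}(w^\vee)\le F^h(w)+F^{h'}(w')-(h'-h)\cdot\alpha^+ . \tag{3.4}
$$

*Proof.* Consider $w^\wedge+\theta d^++\theta'd^-$ for $\theta,\theta'\in[0,1]$. By the formula for $d^\pm$, row $x$ of its Cholesky factor lies on the segment between $s_x'$ and $s_x$. So this parallelogram lies in $\Omega$. Its corners are $w^\wedge,w,w',w^\vee$, and hence $F(w^\wedge)+F(w^\vee)-F(w)-F(w')$ is the integral over $(\theta,\theta')$ of
$$
D^2F[d^+,d^-]=\sum_xD^2f_x[d_x^+,d_x^-]-\sum_{x\ne y}J_{xy}\langle d_x^+,d_y^-\rangle\le0 .
$$
Adding the linear terms gives (3.4). ∎

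### 3.3. Comparison on Graphs

**Lemma 3.3.** *Let the graph be connected and let $w\preceq w'$ be critical points of the same $F^h$. Then $d=w'-w$ is zero or lies in $\operatorname{int}K$.*

*Proof.* The left side of (3.3) vanishes. If $d_x=0$, taking $q=(1,0)$ shows that $d_y=0$ at every neighbour $y$, and so $d=0$.

Otherwise no $d_x$ vanishes. Suppose some $d_x$ is a positive multiple of $(1,e)$ with $|e|=1$. Taking $q=(1,-e)$ shows that the same holds, with the same $e$, at every neighbour. By connectedness it holds at site $1$. There (3.3) is strict, a contradiction. ∎

*Proof of Theorem 1.1.* Let $h\le h'$, and let $w,w'$ minimize $F^h,F^{h'}$. By (3.4), $w^\vee$ minimizes $F^{h'}$, and $d_x^+=0$ wherever $h'_x>h_x$. Lemma 3.3, applied to $w'\preceq w^\vee$, shows that $d^+$ is zero or interior.

(i) If $h\ne h'$, then some $d_x^+$ vanishes, so $d^+=0$ and $w\preceq w'$. Coupling the two Gaussians through the same $Z$ gives $\mathbb E|u'-u|^2=|w'-w|^2\le2|m'-m|^2$.

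(ii) Let $h=h'$. If $d^+$ is interior then $d^-=0$. In either case $w$ and $w'$ are comparable, and Lemma 3.3 gives the strict inequality. A symmetry of the target maps a best Gaussian to one with the same $\sum_xm_x$, so the two coincide.

As $h_x$ varies, consider the interval spanned by the values of $m_x$ at all minimizers. By (i) these intervals have disjoint interiors. Nonuniqueness gives an interval of positive length, so it occurs at most countably often.

(iii) By compactness and the implicit function theorem, the minimizer is locally a smooth function of $h$. Let $d_x=(\alpha_x,\xi_x)$ be its derivative in a direction $k$ with all $k_x>0$. The proof of (i) gives $d\in K$. Differentiating the Euler–Lagrange equation yields
$$
D^2f_x[d_x,q]-\sum_yJ_{xy}\langle q,d_y\rangle=k_x\langle q,(1,0)\rangle\qquad\text{for all }q\in\mathbb R\times\mathbb R^x .
$$
Taking $q=(1,0)$ shows that $d_x\ne0$, and hence $\alpha_x>0$.

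Put $\varphi_x=(\alpha_x^2-|\xi_x|^2)^{1/2}$ and take $q=(\alpha_x,-\xi_x)$. The reversed Cauchy–Schwarz inequality for the Lorentz cone gives $\alpha_x\alpha_y-\xi_x\cdot\xi_y\ge\varphi_x\varphi_y$. Together with (3.1) and (3.2), it implies
$$
0<k_x\alpha_x\le b_x\varphi_x^2-\sum_yJ_{xy}\varphi_x\varphi_y=\varphi_x\,(C^{-1}\varphi)_x .
$$
Thus $\varphi_x>0$, and $C^{-1}\varphi\ge k$ because $\alpha_x\ge\varphi_x$. The inverse of a positive definite matrix with nonpositive off-diagonal entries is entrywise nonnegative. Hence $\varphi\ge Ck\ge0$. Let $k$ tend to the $y$th coordinate vector, and note that the derivative of $\sigma_x$ is at most $|\xi_x|$ in absolute value. ∎

### 3.4. Conditioned Diffusion Process

*Proof of Theorem 1.2.* Let $\pi_n$ denote evaluation on the grid $t_x=x/(n+1)$, $1\le x\le n$, and let $\Phi_n,\Phi_n'$ be the corresponding Riemann sums. For a Gaussian $\rho$ on $\mathbb R^n$, the quantity $D_{\rm KL}(\rho\|\pi_n\mu_0)+\mathbb E^\rho\Phi_n$ is a constant plus $F^{h_n}$ for a model (1.1). The data enter only through the field $h_n$, which is nondecreasing in $(a_0,a_1,h)$.

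The marginals $\pi_n\nu$ and $\pi_n\nu'$ are nondegenerate, because their divergences are finite. Apply Proposition 3.2 to them. Extend the two resulting laws to paths using the conditional laws of $\mu_0$ and $\mu_0'$ given the grid values. The extensions $\nu_n^\wedge,\nu_n^\vee$ are Gaussian, and have the same divergences from $\mu_0,\mu_0'$ as their grid marginals. Marginalization does not increase divergence, so
$$
\begin{aligned}
&D_{\rm KL}(\nu_n^\wedge\|\mu_0)+\mathbb E^{\nu_n^\wedge}\Phi_n+D_{\rm KL}(\nu_n^\vee\|\mu_0')+\mathbb E^{\nu_n^\vee}\Phi_n'\\
&\qquad\le D_{\rm KL}(\nu\|\mu_0)+\mathbb E^{\nu}\Phi_n+D_{\rm KL}(\nu'\|\mu_0')+\mathbb E^{\nu'}\Phi_n' .
\end{aligned}\tag{3.5}
$$

The Riemann sums are uniformly bounded below, are dominated by a fixed polynomial in $\|u\|_\infty$, and converge uniformly on compact subsets of $C[0,1]$. So the right side of (3.5) converges and the divergences on the left are bounded. Sublevel sets of the divergence are weakly compact. Along a subsequence, therefore, $\nu_n^\wedge$ and $\nu_n^\vee$ converge weakly to measures $\nu^\wedge$ and $\nu^\vee$.

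Weak limits of Gaussians are Gaussian, and a tight family of Gaussians has uniformly bounded moments of every order [4]. Hence the expectations on the left converge. By lower semicontinuity, (3.5) holds in the limit, so both limits are best Gaussians. The means and variances converge uniformly in $t$, so the band inequalities on the grids pass to all $t$. ∎

## 4. Global Minimization

We apply local descent to a chain of coupled Gaussians, with one end held low and the other high. Subsection 4.1 gives a priori bounds. Subsection 4.2 shows that the midpoint of every nearly stationary chain is trapped between two nearly optimal Gaussians.

### 4.1. Chains of Gaussians

Let $\mathbf 1\in\operatorname{int}K$ have every component equal to $(1,0)$, and put $F_t=F-t\langle\mathbf 1,\cdot\rangle$. Note that $c\mathbf 1+z\in\operatorname{int}K$ if $c>\sqrt2|z|$, and that $|d|\le\sqrt2\langle\mathbf 1,d\rangle$ for $d\in K$.

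Let $T_\rho$ be the point with $m\equiv\rho$ and $S=I$. The $m_x$ component of $\nabla F_t(T_\rho)$ is a polynomial in $\rho$ of odd degree $\deg V_x-1\ge3$, with leading coefficient at least $1/A$. The other components at $x$ have lower degree. So we can choose $R$, polynomial in $A$, such that
$$
\nabla F_t(T_\rho)\succeq2\cdot\mathbf 1,\qquad\nabla F_t(T_{-\rho})\preceq-2\cdot\mathbf 1\qquad(\rho\ge R,\ |t|\le1). \tag{4.1}
$$

A *chain* is a sequence $w^0,\dots,w^N\in\Omega$ whose ends are fixed in $\{T_{-R},T_R\}$. For a positive integer $\ell$, its energy and gradient are
$$
\mathcal E_t=\sum_{j=1}^{N-1}F_t(w^j)+\frac{\ell^2}2\sum_{j=0}^{N-1}|w^{j+1}-w^j|^2,
$$
$$
(\mathcal R_tw)^j=\nabla F_t(w^j)-\ell^2(w^{j+1}-2w^j+w^{j-1}).
$$
We use the second formula for arbitrary sequences in $\Omega$.

**Lemma 4.1.** *If $z^i\preceq w^i$ for $|i-j|\le1$ and $(\mathcal R_tw)^j-(\mathcal R_tz)^j\in\operatorname{int}K$, then $w^j-z^j\in\operatorname{int}K$.*

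*Proof.* Otherwise some nonzero $q\in K_x$ is orthogonal to $w^j_x-z^j_x$. Pair $q$ with the $x$ component of the difference of the residuals. The gradient terms contribute at most zero by (3.3). The neighbours $j\pm1$ contribute at most zero because their differences lie in $K$. But the pairing must be positive. ∎

**Lemma 4.2.** *There are a compact convex set $Q\subset\{w\in\Omega:T_{-R}\preceq w\preceq T_R\}$ and a number $\Lambda\ge4$, polynomial in $A$, such that for all $|t|\le1$, $\ell$ and $N$:*

*(a) $Q$ contains $T_{\pm R}$, all critical points of $F_t$, and all chains with $\max_{0<j<N}|(\mathcal R_tw)^j|\le1$;*

*(b) $\operatorname{diam}Q\le\Lambda$, and $|F_t|$, $|\nabla F_t|$, $\|D^2F\|$ and $|\langle\mathbf 1,\cdot\rangle|$ are at most $\Lambda$ on $Q$.*

*Proof.* For such a chain, let $\rho\ge R$ be least with $w^j\preceq T_\rho$ for all $j$. If $\rho>R$, then (4.1) and Lemma 4.1 put every $T_\rho-w^j$ in $\operatorname{int}K$, so $\rho$ can be lowered. Thus $\rho=R$, and similarly $w^j\succeq T_{-R}$. This bounds $|w^j|$ polynomially.

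The minimum of $S^j_{xx}$ over $j$ either equals $1$ or is attained at an interior index. At that index the second difference is nonnegative, so $\partial F/\partial S_{xx}\ge-1$. Hence $1/S_{xx}\le1+\partial_{S_{xx}}\mathbb EH\le L$, with $L\ge1$ polynomial in $A$. Both arguments also apply to a critical point, regarded as a constant sequence. Take for $Q$ the part of the order interval where all $S_{xx}\ge1/L$. Then (b) follows from the formula for $F$. ∎

### 4.2. The Algorithm

Given $0<\delta\le1$, put
$$
r=\lceil4\Lambda^2/\delta\rceil,\qquad\eta=1/(4r^2),\qquad\ell=\lceil64\Lambda^4/\eta^2\rceil,\qquad M=\ell^2 .
$$

**Algorithm 4.3.**

1. For each $t=4k\eta$, $k=0,\dots,r-1$, find any chain with $w^0=T_{-R}$, $w^{2M}=T_R$ and $|(\mathcal R_tw)^j|\le\eta/4$ for $0<j<2M$.
2. Among the $r$ midpoints $w^M$, return one with the least value of $F$.

*Proof of Theorem 1.3.* Step 1 asks only for approximate stationarity, and takes polynomial time by Appendix A. It remains to prove that the output is $\delta$-optimal. Fix $t$ and a chain $w$ from step 1.

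*A barrier.* Let $z^0,\dots,z^M$ minimize $\mathcal E_{t+\eta}$ with both ends at $T_R$. This chain is used only in the proof. It lies in $Q$ by Lemma 4.2. Compare it with the chain that moves linearly to a minimizer of $F_{t+\eta}$ in $\ell$ steps, rests there, and returns in $\ell$ steps. We obtain
$$
\sum_{i=1}^{M-1}\big(F_{t+\eta}(z^i)-\min F_{t+\eta}\big)+\frac{\ell^2}2\sum_{i=0}^{M-1}|z^{i+1}-z^i|^2\le4\ell\Lambda+\ell\Lambda^2\le2\ell\Lambda^2 .
$$
It follows that $\Lambda|z^{i+1}-z^i|\le2\Lambda^2/\sqrt\ell\le\eta/4$ for all $i$. It also follows that some member $\overline w$ of the chain $z$ minimizes $F_{t+\eta}$ to within $4\Lambda^2/\ell\le\eta^2$.

Put $z^i=T_R$ for $i<0$ and $i>M$. Then $(\mathcal R_tz)^i\succeq\eta\mathbf 1$ for every integer $i$. For $0<i<M$ this is an equality. For the other $i$ it follows from (4.1) and $z^{i\pm1}\preceq T_R$.

*Sliding.* Let $z(\cdot)$ be the piecewise linear interpolant, and set $z_\tau^j=z(j-\tau)$ for real $\tau$. The residual of $z_\tau$ differs from a convex combination of two residuals of $z$ by at most $\Lambda\max_i|z^{i+1}-z^i|\le\eta/4$. Therefore
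$$
(\mathcal R_tz_\tau)^j-(\mathcal R_tw)^j\in\operatorname{int}K\qquad(0<j<2M).
$$
Consider the set of $\tau\in[-M,M]$ for which $w^j\preceq z^j_\tau$ for all $0\le j\le2M$. It contains $-M$ and is closed. It is also relatively open: the inequalities at $j=0$ and $j=2M$ hold throughout $[-M,M]$, and Lemma 4.1 makes the others strict. So it is the whole interval. Taking $j=M$ and $\tau=M-i$ gives $w^M\preceq z^i$ for $0\le i\le M$.

Repeat the argument with a minimizer of $\mathcal E_{t-\eta}$ whose ends are both $T_{-R}$, letting $\tau$ decrease from $2M$ to $0$. We conclude that
$$
\underline w\preceq w^M\preceq\overline w,
$$
where $\underline w,\overline w\in Q$ minimize $F_{t-\eta},F_{t+\eta}$ respectively to within $\eta^2$.

*Choice of $t$.* For each $s$ choose a minimizer $w^*_s$ of $F_s$, and put $\omega(s)=\langle\mathbf 1,w^*_s\rangle$. Add the inequalities
$$
F_{t+\eta}(\overline w)\le F_{t+\eta}(w^*_{t+2\eta})+\eta^2,\qquad F_{t+2\eta}(w^*_{t+2\eta})\le F_{t+2\eta}(\overline w).
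$$
This gives $\langle\mathbf 1,\overline w\rangle\le\omega(t+2\eta)+\eta$. Likewise $\langle\mathbf 1,\underline w\rangle\ge\omega(t-2\eta)-\eta$. Over the $r$ values of $t$, the differences $\omega(t+2\eta)-\omega(t-2\eta)$ telescope to at most $2\Lambda$. For one of these values, therefore,
$$
|w^M-\underline w|\le\sqrt2\,\langle\mathbf 1,\overline w-\underline w\rangle\le\sqrt2\,(2\Lambda/r+2\eta).
$$
Since $|t-\eta|\le1/r$, we have $F(\underline w)\le\min F+\eta^2+2\Lambda/r$. The bound on $\nabla F$ now gives $F(w^M)\le\min F+4\Lambda^2/r\le\min F+\delta$. ∎

## 5. Sharpness

Subsection 5.1 builds a two-site system that violates the comparison principle. Subsection 5.2 turns that violation into a repulsive interaction between spins, using only attractive couplings.

### 5.1. Failure of Monotonicity

For a two-site system write $g(h)=\min F^h$. A *violation* is an inequality
$$
g(h_1',h_2')+g(h_1,h_2)>g(h_1',h_2)+g(h_1,h_2'),\qquad h_1<h_1',\quad h_2<h_2' . \tag{5.1}
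$$

**Lemma 5.1.** *If $U''''$ is negative somewhere, there is a violation with potentials in $\mathcal C_U$ and all data rational.*

*Proof.* *A site with two optimal variances.* Let $P(u)=u^2(1-u^2)^2$. For $u\sim N(m,v)$,
$$
\mathbb EP=15v^3-6v^2+v+m^2\big[m^4+(15v-2)m^2+45v^2-12v+1\big].
$$
The bracket is positive. Its constant term is always positive, which settles the case $v\ge2/15$. For $0<v<4/15$, its discriminant as a quadratic in $m^2$ is $45v^2-12v<0$.

Hence, for $\lambda>0$, every minimizer of $G_1(m,v)=\lambda\mathbb EP-\frac12\log v$ has $m=0$. It also satisfies $2\lambda p(v)=1$ and $p'(v)\ge0$, where
$$
p(v)=45v^3-12v^2+v,\qquad p'(v)=(15v-1)(9v-1).
$$
So either $v\le1/15$, as happens for large $\lambda$, or $v\ge1/9$, as happens for small $\lambda$. The two corresponding sets of $\lambda$ are closed in $(0,\infty)$ and cover it, so they intersect. Fix $\lambda$ in the intersection, and let $v_-<v_+$ be the least and greatest minimizing variances.

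*Weak coupling.* Give the second site the potential $u^4/24$ and the field $k$, and call its objective $G_2^k$. By Section 2 it has a unique minimizer $(m(k),v(k))$, with $m(k)$ increasing. Fix $k_0>0$ and put $\bar m=m(k_0)>0$ and $\bar v=v(k_0)$. Consider
$$
H=\lambda P(u_1)+\tfrac12\varepsilon^2\bar v\,u_1^2+u_2^4/24-\varepsilon u_1u_2,\qquad h=(\varepsilon y,k).
$$
In terms of the means, the variances and the correlation $\rho$,
$$
\begin{aligned}
F^h={}&G_1(m_1,v_1)+G_2^k(m_2,v_2)-\varepsilon m_1(y+m_2)+\tfrac12\varepsilon^2\bar v(m_1^2+v_1)\\
&-\varepsilon\rho\sqrt{v_1v_2}-\tfrac12\log(1-\rho^2).
\end{aligned}
$$
Put $\psi(z)=\max(v_-z,v_+z)$. We claim that, for fixed $y,k$ and $\varepsilon\downarrow0$,
$$
g(\varepsilon y,k)=\min G_1+\min G_2^k-\tfrac12\varepsilon^2\,\psi\big((y+m(k))^2+v(k)-\bar v\big)+o(\varepsilon^2). \tag{5.2}
$$
By compactness, minimizers converge along subsequences to minimizers of the uncoupled problem. Thus $m_1\to0$, $(m_2,v_2)\to(m(k),v(k))$, and $v_1$ tends to a minimizing variance $v$. The bracket above tends to $p(v)/v=1/(2\lambda v)$, so
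$$
G_1(m_1,v_1)\ge\min G_1+(1+o(1))\frac{m_1^2}{2v}.
$$
Use also $-\log(1-\rho^2)\ge\rho^2$, and complete the squares in $m_1$ and $\rho$. This proves the lower bound in (5.2). For the upper bound take $v_1=v_\pm$, $(m_2,v_2)=(m(k),v(k))$, $m_1=\varepsilon v_1(y+m_2)$ and $\rho=\varepsilon\sqrt{v_1v_2}$.

Choose $k_1>k_0$ with $m(k_1)=\bar m+\Delta$, and put $\zeta=\Delta^{2/3}$. By (2.1), $\bar v-v(k_1)$ is asymptotic to a positive multiple of $\Delta$ as $\Delta\downarrow0$. Take $y\in\{-\bar m,-\bar m+\zeta\}$. At $k_0$ the two arguments of $\psi$ are $0$ and $\zeta^2$. At $k_1$ both are negative if $\Delta$ is small. The left side of (5.1) minus the right side is therefore
$$
\tfrac12\varepsilon^2\big[(v_+-v_-)\zeta^2-2v_-\zeta\Delta\big]+o(\varepsilon^2).
$$
This is positive if first $\Delta$ and then $\varepsilon$ are small.

*Transfer to $\mathcal C_U$.* Add $\theta u_1^N$ to $H$, with $N$ even and $N>\max(6,\deg U)$. Each value of $g$ decreases to its former value as $\theta\downarrow0$, so the violation persists for small $\theta>0$. By continuity we may also make all data rational. The first potential $\tilde P$ then satisfies $\tilde P''''(u)\ge\theta u^{N-4}-48\lambda$.

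Choose rational $u_*$ and $\gamma>0$ with $\gamma U''''\le-48\lambda$ near $u_*$. For small rational $s>0$,
$$
\tilde P''''\big((u-u_*)/s\big)\ge\gamma U''''(u)\qquad\text{for all }u .
$$
Near $u_*$ this holds by the choice of $\gamma$, and elsewhere the term of degree $N-4$ dominates. Thus $\tilde P((u-u_*)/s)-\gamma s^{-4}U(u)$ is admissible, and so $\tilde P((u-u_*)/s)\in\mathcal C_U$. This increasing affine change of the first coordinate preserves the form (1.1). After rescaling $h_1$, it changes $g$ only by an affine function, so it preserves the violation. ∎

*Proof of Theorem 1.4(i).* The function $g(h_1,\cdot)$ is concave. At each point of differentiability its derivative is $-m_2$, for every best Gaussian. So (5.1) says that
$$
\int_{h_2}^{h_2'}m_2(h_1',k)\,dk<\int_{h_2}^{h_2'}m_2(h_1,k)\,dk .
$$
Hence $m_2(h_1',k)<m_2(h_1,k)$ for some $k$ at which both values are uniquely determined. ∎

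### 5.2. Hardness

*Proof of Theorem 1.4(ii).* Absorb the centre of the rectangle in (5.1) into the potentials. Call the resulting two-site energy $H_0$, its objective $G$, and its optimal value function $g$. There are then rational $J_1,J_2>0$ such that
$$
g(J_1s,J_2s')=c_0+c_1s+c_2s'+c_3ss'\quad(s,s'=\pm1),\qquad c_3>0 .
$$

Take a cubic graph with $n_0$ vertices and $n_1$ edges, oriented arbitrarily. Introduce one variable $z_i$ for each vertex and a pair $u^e$ for each edge, so that $n=8n_1/3$. Define
$$
H=\sum_i\beta(z_i^2-1)^2+\sum_{e=(i,j)}\Big[H_0(u^e)-(J_1u_1^e+c_1)z_i-(J_2u_2^e+c_2)z_j\Big].
$$
This has the form (1.1), with potentials in $\mathcal C_U$. Below, $o(1)$ refers to $\beta\to\infty$, uniformly in the graph and the Gaussian. Replacing $c_1,c_2$ in $H$ by rationals within $1/\beta$ affects only these error terms.

*Vertices.* Put $Y=\mathbb E(z^2-1)^2=(m^2+v-1)^2+4m^2v+2v^2$, and let $\phi(\beta)=\min(\beta Y-\frac12\log v)$. The function $\phi$ is concave and nondecreasing. Taking $m=1$ and $v=1/\beta$ shows that $\phi(\beta)\le\frac12\log\beta+7$ for $\beta\ge1$. By concavity, $\phi(\beta)-\phi(\beta-\sqrt\beta)\to0$, and therefore
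$$
\beta Y-\tfrac12\log v\ge\phi(\beta)+\sqrt\beta\,Y-o(1). \tag{5.3}
$$

*Correlations.* Regard each $z_i$ and each pair $u^e$ as a block. For each incidence of a vertex and an edge, let $\rho$ be the correlation of the two coupled coordinates. The incidence graph is bipartite with maximum degree three, so it is a union of three matchings.

For one matching, merge the matched blocks and apply Fischer's determinant inequality. Since $\operatorname{Var}(z_i\mid u^e)\le v_i(1-\rho^2)$, we get
$$
\det C\le\prod_{\text{blocks}}\det C_{\rm block}\prod_{\text{matching}}(1-\rho^2).
$$
Take logarithms and average over the three matchings. This shows that $-\frac12\log\det C$ exceeds its blockwise sum by at least $\frac16\sum\rho^2$, summed over all incidences.

Now $\frac16\rho^2-J\rho\sqrt{vv'}\ge-\frac32J^2vv'$. With (5.3), we obtain $F\ge n_0\phi(\beta)+\sum_e\Psi_e-o(1)n_1$, where
$$
\begin{aligned}
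\Psi_e={}&\tfrac13\sqrt\beta\,(Y_i+Y_j)+G(\nu_e)-(J_1m_1^e+c_1)m_i-(J_2m_2^e+c_2)m_j\\
&-\tfrac32\big(J_1^2v_iv_1^e+J_2^2v_jv_2^e\big)
\end{aligned}
$$
and $\nu_e$ is the law of $u^e$.

*Edges.* We have $G(\nu_e)\ge\theta_0\mathbb E|u^e|^4-B_0$ for some constants $\theta_0,B_0>0$. For any $\theta>0$, the subtracted terms in $\Psi_e$ are at most $\theta\,\mathbb E|u^e|^4+B_\theta(1+Y_i+Y_j)$.

Consider any sequence with $\beta\to\infty$ and $\Psi_e$ bounded above. These two estimates show that $\mathbb E|u^e|^4$ is bounded and $Y_i,Y_j\to0$. Thus $v_i\to0$ and $m_i-s_i\to0$, where $s_i\in\{\pm1\}$ is the sign of $m_i$, and likewise at $j$. By the definition of $g$, it follows that $\Psi_e\ge c_0+c_3s_is_j-o(1)$ uniformly. Hence every Gaussian satisfies
$$
F\ge n_0\phi(\beta)+\sum_{e=(i,j)}(c_0+c_3s_is_j)-o(1)n_1 . \tag{5.4}
$$

Conversely, given any signs $s_i$, take the blocks independent. Let $z_i$ attain $\phi(\beta)$ with a mean of sign $s_i$, so that $Y_i\to0$ by (5.3). Let $u^e$ attain $g(J_1s_i,J_2s_j)$. This Gaussian achieves the right side of (5.4) up to $o(1)n_1$.

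So if a Gaussian is within $cn$ of the minimum, the signs of its vertex means define a cut within $(cn+o(1)n_1)/(2c_3)$ of the maximum. The maximum cut is at least $n_1/2$. On cubic graphs, it is NP-hard to approximate it within some fixed factor less than one [1]. Fixing $\beta$ large and $c$ small completes the reduction. ∎

## 6. Conclusions

For attractive fields with polynomial potentials, the condition $V''''\ge0$ decides both whether the best Gaussian inherits the monotonicity of its target and whether it can be found efficiently. Convexity of $V$ is not needed. The double well of [18] satisfies the condition at every temperature.

Algorithm 4.3 is a proof of tractability. Its exponents are large, its cost depends on the mesh, and we have not tested it numerically. It would be useful to know whether short chains, driven by the Robbins–Monro iteration of [18], suffice in practice, and whether a mesh-independent bound holds. Nonlocal likelihoods, such as the groundwater problem of [18], are outside the present theory.

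## Appendix A. Cost of Finding a Stationary Chain

Here "polynomial" means polynomial in $A$ and $1/\delta$. Write $\mathcal E_t=\mathcal G+\Gamma$, where $\mathcal G$ is a polynomial in the chain and $\Gamma=-\sum_{j,x}\log S^j_{xx}$ is convex. Start with all interior points equal to $T_R$. As in [6], use proximal gradient steps $w\mapsto w^+$: take a gradient step of size $\vartheta$ on $\mathcal G$, and then replace each diagonal entry $y$ by $\frac12(y+\sqrt{y^2+4\vartheta})$.

Since the potentials are confining, $F_t(w)-|w|^2$ is bounded below by minus a polynomial. So the initial sublevel set of $\mathcal E_t$ lies in a ball of polynomial radius, and the initial excess energy is polynomial. Choose $\vartheta$ inverse polynomial so that steps from this set have length at most one, and so that $\nabla\mathcal G$ is $\vartheta^{-1}$-Lipschitz within distance one of the ball. Strong convexity of the proximal subproblem and its optimality condition give
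$$
\mathcal E_t(w^+)\le\mathcal E_t(w)-\frac{|w^+-w|^2}{2\vartheta},\qquad|\nabla\mathcal E_t(w^+)|\le\frac{2|w^+-w|}{\vartheta}.
$$
Thus each step with $|\nabla\mathcal E_t(w^+)|>\eta/8$ lowers the energy by at least $\vartheta\eta^2/512$. Only polynomially many such steps occur.

After every step the diagonal entries are at least inverse polynomial. Rounding to sufficiently fine inverse polynomial precision therefore preserves half of each decrease, and keeps the final gradient below $\eta/4$. Evaluating $F$ to accuracy $\delta$ in step 2 of the algorithm changes the error only by a constant factor, which is absorbed by rescaling $\delta$.

## References

[1] P. Alimonti and V. Kann, *Some APX-completeness results for cubic graphs*, Theoret. Comput. Sci., 237 (2000).

[2] F. Bach, *Submodular functions: from discrete to continuous domains*, Math. Program., 175 (2019).

[3] H. Berestycki and L. Nirenberg, *On the method of moving planes and the sliding method*, Bol. Soc. Brasil. Mat., 22 (1991).

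[4] V. I. Bogachev, *Gaussian Measures*, AMS, 1998.

[5] E. Challis and D. Barber, *Gaussian Kullback–Leibler approximate inference*, J. Mach. Learn. Res., 14 (2013).

[6] J. Domke, *Provable smoothness guarantees for black-box variational inference*, ICML, 2020.

[7] R. Giordano, T. Broderick, and M. I. Jordan, *Covariances, robustness, and variational Bayes*, J. Mach. Learn. Res., 19 (2018).

[8] S. H. Hassani, N. Macris, and R. Urbanke, *Chains of mean-field models*, J. Stat. Mech. (2012).

[9] S. Karlin and Y. Rinott, *Classes of orderings of measures and related correlation inequalities I*, J. Multivariate Anal., 10 (1980).

[10] F. Koehler, *Fast convergence of belief propagation to global optima: beyond correlation decay*, NeurIPS, 2019.

[11] S. Kudekar, T. Richardson, and R. Urbanke, *Threshold saturation via spatial coupling*, IEEE Trans. Inform. Theory, 57 (2011).

[12] M. Lambert, S. Chewi, F. Bach, S. Bonnabel, and P. Rigollet, *Variational inference via Wasserstein gradient flows*, arXiv:2205.15902.

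[13] F. Léger and M. Sylvestre, *A synthetic approach to comparison principles for variational problems, with applications to optimal transport*, arXiv:2506.18884.

[14] Y. Lu, A. M. Stuart, and H. Weber, *Gaussian approximations for probability measures on $\mathbb R^d$*, arXiv:1611.08642.

[15] J.-J. Moreau, *Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires*, C. R. Acad. Sci. Paris, 255 (1962).

[16] M. Opper and C. Archambeau, *The variational Gaussian approximation revisited*, Neural Comput., 21 (2009).

[17] J. R. Park, U. Jang, and Y. Chen, *Acceleration and its limits in Gaussian variational inference*, arXiv:2610.21020.

[18] F. J. Pinski, G. Simpson, A. M. Stuart, and H. Weber, *Algorithms for Kullback–Leibler approximation of probability measures in infinite dimensions*, arXiv:1408.1920.

[19] F. J. Pinski, G. Simpson, A. M. Stuart, and H. Weber, *Kullback–Leibler approximation for probability measures on infinite dimensional spaces*, SIAM J. Math. Anal., 47 (2015).

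[20] H. Schneider and M. Vidyasagar, *Cross-positive matrices*, SIAM J. Numer. Anal., 7 (1970).

[21] D. M. Topkis, *Minimizing a submodular function on a lattice*, Oper. Res., 26 (1978).

[22] Z. Xu and T. Campbell, *The computational asymptotics of Gaussian variational inference and the Laplace approximation*, arXiv:2104.05886.

[23] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, *A simple proof of threshold saturation for coupled vector recursions*, arXiv:1208.4080.
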